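# Multi-period precedence constrained knapsack problem: The limits of period-by-period decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The LP relaxation of the multi-period precedence constrained knapsack problem can be solved one period at a time. We ask how much of this survives in the integer problem, with $T$ periods, discount factor $\alpha$ and nonnegative profits. After adding every valid inequality that involves a single period, the worst-case integrality gap over all graphs and capacities is exactly $1+(T-1)(1-\alpha)$. We also determine the gap for inequalities supported on any given family of time windows covering the horizon. For every fixed $\alpha$, approximation within $T^{1-\varepsilon}$ is NP-hard, even with unit weights, constant capacity, and single-period problems that all have an FPTAS. The same hardness holds in open-pit mines with 45 degree cones if tonnages and capacities are arbitrary and unused capacity carries over. Both reductions use exponentially large profits.

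*Keywords:* Precedence Constrained Knapsack Problem, Open-pit Mining, Integrality Gap, Hardness of Approximation

## 1 Introduction

In the Precedence-Constrained Knapsack Problem (PCKP), the items are the nodes of an acyclic digraph $G=(\mathcal V,\mathcal A)$. Item $v$ has profit $p_v$ and weight $q_v$, and an arc $(u,v)$ means that $v$ requires $u$. A *pit* is a set containing everything that its members require, and the goal is a most profitable pit within a given capacity. The multi-period version (MPPCKP) models open-pit mine scheduling. It asks for nested pits $X_1\subseteq\dots\subseteq X_T$, where the items added in period $t$ weigh at most $c_t$ and their profit is discounted by $\alpha^{t-1}$. Figure 1 gives the formulation, in which $x^t$ is the indicator vector of $X_t$.

$$
\begin{aligned}
\max\ &\textstyle\sum_{t=1}^T\alpha^{t-1}\,p\cdot(x^t-x^{t-1})\\
\text{s.t. }\ &q\cdot(x^t-x^{t-1})\le c_t&&\forall t\\
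&x_v^t\le x_u^t&&\forall (u,v)\in\mathcal A,\ \forall t\\
&0=x^0\le x^1\le\dots\le x^T,\quad x^t\in\{0,1\}^{\mathcal V}
\end{aligned}
$$

Fig. 1. MPPCKP with discounted profits

Moreno, Espinoza and Goycoolea [14] showed that the LP relaxation decomposes: one solves a single-period problem for each accumulated capacity $U_t=c_1+\dots+c_t$, and the solutions fit together (see also [5]). It is natural to hope that the difficulty of the integer problem also lies within single periods. Many valid inequalities are known for PCKP [4,15,17], and inequalities of this kind are applied period by period in mine scheduling [3]. So we ask: *if the single-period integer problem were completely understood, how well could we bound and solve the multi-period one?*

Unless stated otherwise, profits are nonnegative, capacities are integers, and $\alpha\in(0,1)$ is rational. Let
$$\rho=1+(T-1)(1-\alpha).$$
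A known argument, recalled in Section 2, loses at most a factor $\rho$ in passing from one period to $T$. Our results show that little more is possible in general.

- **Bounds (Section 3).** With all single-period inequalities added, the worst-case integrality gap is exactly $\rho$. For any family of time windows covering the horizon, the gap is the value of an explicit LP with $T$ variables.
- **Algorithms (Section 4.1).** For every fixed $\alpha$, approximation within $T^{1-\varepsilon}$ is NP-hard. The instances have unit weights, constant capacity and exponentially large profits, and their single-period problems have a fully polynomial-time approximation scheme (FPTAS).
- **Mines (Section 4.2).** With capacity carry-over and arbitrary tonnages and capacities, the same separation holds in a mine whose ore is one curved vein.

Without precedences, the carry-over version is the incremental knapsack problem, which has a PTAS for any number of periods [1]. With precedences and unit weights, the earlier inapproximability results that we know are inherited from PCKP, which contains the densest $k$-subgraph problem (see [11]). The strongest one that assumes only the Exponential Time Hypothesis excludes a factor $n^{1/(\log\log n)^{O(1)}}$ for $n$ items [13]. Theorem 4.1 excludes a factor $n^{\Omega(1)}$ assuming only P $\ne$ NP, and its hardness comes from the interaction of the periods. The closest work to Section 3 is that of Dey, Molinaro and Wang [7], who bound the strength of cuts with prescribed supports by fractional covering parameters.

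## 2 Computing feasible solutions: The Best-Pit heuristic

Let $OPT$ be the optimal value of MPPCKP. The value of a schedule can be written as
$$\sum_{t=1}^T\gamma_t\,p(X_t),\qquad \gamma_t=(1-\alpha)\alpha^{t-1}\ \ (t<T),\qquad\gamma_T=\alpha^{T-1}.\tag{1}$$

In the version *with carry-over*, the capacity constraints are replaced by $q\cdot x^t\le U_t$. This is the integer form of problem $MP$ in [14]. For unit weights the two versions have the same optimal value, because moving an item earlier never loses profit.

**Algorithm 1.** BEST-PIT HEURISTIC

(i) For each $t$, compute a $\beta$-approximate solution $Y_t$ of PCKP with capacity $U_t$.

(ii) Choose $t$ maximizing $\alpha^{t-1}p(Y_t)$.

(iii) Schedule $Y_t$ in topological order, as early as possible.

The following analysis is that of Hartline and Sharp [9], as extended to weighted periods in [6]. We claim no novelty for it.

**Proposition 2.1** *With unit weights or with carry-over, Algorithm 1 is a $\beta\rho$-approximation. It is also a $\beta(1+\ln(p(\mathcal V)/p_{\min}))$-approximation, where $p_{\min}$ is the least positive profit.*

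**Proof.** The pit $Y_t$ can be completed by period $t$, so the algorithm earns at least $A=\max_t\alpha^{t-1}p(Y_t)$. Let $P_t$ be the optimal value of PCKP with capacity $U_t$, and let $P_0=0$. Then $\alpha^{t-1}P_t\le\beta A$, and (1) gives $OPT\le\sum_t\gamma_tP_t\le\beta\rho A$. Moreover,
$$\sum_t\gamma_tP_t=\sum_t\alpha^{t-1}(P_t-P_{t-1})\le\beta A\sum_{t:P_t>0}\Big(1-\frac{P_{t-1}}{P_t}\Big).$$
The first term of the last sum is 1, and each later term is at most $\ln(P_t/P_{t-1})$. □

Thus, when the single-period problems are easy, hardness within a polynomial factor requires an exponential range of profits.

## 3 Strengthening the LP-Relaxation of MPPCKP

The bound $\sum_t\gamma_tP_t$ ignores the linking constraints $x^t\le x^{t+1}$. A cutting plane method keeps them, and might be expected to do better. In this section we compute exactly what it guarantees.

A *window* is a set of periods. Fix a family $\mathcal W$ of windows whose union is $[T]=\{1,\dots,T\}$. Let $LP(\mathcal W)$ be the value of the LP relaxation of Figure 1 after adding every valid inequality whose variables all belong to the periods of one window. Equivalently, for each $W\in\mathcal W$, the vector $(x^t)_{t\in W}$ must be a convex combination of restrictions of feasible schedules.

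### 3.1 An upper bound on the gap

Let $n_W(s)$ be the first period $t\ge s$ in $W$. If there is none, put $n_W(s)=\infty$, with $\alpha^\infty=0$. Define
$$
\begin{aligned}
\rho(\mathcal W)=\max\ &\textstyle\sum_{s=1}^T\pi_s\\
\text{s.t. }\ &\textstyle\sum_{s=1}^T\alpha^{n_W(s)-s}\,\pi_s\le1\qquad\forall W\in\mathcal W\\
&\pi\ge0.
\end{aligned}\tag{2}
$$

**Theorem 3.1** *Fix $T$, $\alpha$ and $\mathcal W$. Over all instances with nonnegative profits, the supremum of $LP(\mathcal W)/OPT$ is $\rho(\mathcal W)$. It is approached by instances with unit weights.*

**Proof.** Let $x$ be feasible for the strengthened relaxation, and put $\pi_s=\alpha^{s-1}p\cdot(x^s-x^{s-1})\ge0$. The value of $x$ is $\sum_s\pi_s$.

Fix a window $W$. If an item included in period $s$ is credited only in period $n_W(s)$, the value of a schedule does not increase. This delayed value is a linear function of $(x^t)_{t\in W}$ alone. Hence "the delayed value is at most $OPT$" is one of the added inequalities. For $x$ it reads
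$$\sum_s\alpha^{n_W(s)-s}\pi_s\le OPT.$$
It follows that $\sum_s\pi_s\le\rho(\mathcal W)\,OPT$.

For the converse, apply Lemma 3.2 below to an optimal solution of (2), with $h_t=T+t$. □

### 3.2 A matching instance

The construction gives each window many schedules that are good in its own periods. Their averages agree across windows, but no pit can accommodate two of them.

**Lemma 3.2** *Let $\pi$ be feasible for (2). Let $0<h_1<\dots<h_T$ be integers such that $2h_s>h_T$ whenever $\pi_s>0$. For every $\varepsilon>0$ there is an instance with unit weights and nonnegative profits such that $LP(\mathcal W)\ge\sum_s\pi_s$ and $OPT\le1+\varepsilon$. If $h_t=t$, its capacities are constant.*

**Proof.** Let $K=|\mathcal W|$. We may assume $K\ge2$, listing a window twice if necessary. Put $Q=2h_T^2$, $h_0=0$ and $h_\infty=Q$, and let $M$ be a large multiple of $Q$.

Call the elements of $\mathcal W\times[M]$ *vertices*. An *edge* is a set containing exactly one vertex $(W,j)$ for each $W$. Let $\Omega$ be the set of maps $\omega$ from the vertices to $[Q]$ such that each $\omega(W,\cdot)$ takes every value $M/Q$ times. For a uniformly random $\omega\in\Omega$, each coordinate is uniform, and any fixed number of coordinates become independent as $M\to\infty$.

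*The instance.* There are two kinds of items.

- For each $\omega\in\Omega$ there are $N$ copies of a waste item of profit zero. Let $Z=N|\Omega|$.
- For each $s$ with $\pi_s>0$ and each edge $e$ there is an ore item $(s,e)$ of profit $\pi_s\alpha^{1-s}/M^{K-1}$. It requires all copies of every $\omega$ such that $\omega(W,j)\le h_{n_W(s)}$ for all $(W,j)\in e$.

There are fewer than $R=TM^K+1$ ore items. Choose $N$ to be a multiple of $Q$ with $TR\le Z/(8Q)$, and set
$$c_t=Z(h_t-h_{t-1})/Q+R.$$

*The fractional solution.* Let $x^t=h_t/Q$ on every waste item. On ore item $(s,e)$, let $x^t=1/M$ if $t\ge s$, and $x^t=0$ otherwise. This vector is nondecreasing in $t$, respects the capacities, and has value $\sum_s\pi_s$.

Fix $W$ and $j\in[M]$. For $t\in W$, let $X_t$ consist of the waste with $\omega(W,j)\le h_t$ and the ore items $(s,e)$ with $s\le t$ and $(W,j)\in e$. These sets are pits, because $s\le t\in W$ implies $n_W(s)\le t$. They are nested, and each increment fits in the total capacity of the intervening periods. Including the increments in topological order therefore extends them to a feasible schedule.

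By the definition of $\Omega$, the average of these pits over $j$ is $(x^t)_{t\in W}$. So $x$ satisfies all the added inequalities. Since every period lies in a window, it also satisfies the precedence constraints.

*Integer solutions.* Take any feasible schedule $(X_t)$, and let $\mu_t$ be the fraction of the waste in $X_t$. The capacities give
$$\mu_t\le(h_t+1/8)/Q.\tag{3}$$
Fix $b$ with $(1-Q^{-K})^b<1/(8Q)$. For large $M$ the following holds.

(∗) Given $b$ disjoint sets of at most $K$ vertices, a random $\omega$ is identically 1 on one of them with probability greater than $1-1/(8Q)$.

Let $E_{s,t}=\{e:(s,e)\in X_t\}$. Call a vertex a *hub* of $E_{s,t}$ if it lies in $b$ edges of $E_{s,t}$ that are otherwise disjoint. We make three observations.

First, all but $(bK)^2M^{K-2}$ edges of $E_{s,t}$ contain a hub. This is the sunflower argument of Erdős and Rado [8]. There are no $b$ disjoint edges, since (∗) would give $\mu_t>1-1/(8Q)$, contradicting (3). So the fewer than $bK$ vertices of a maximal matching meet every edge. If such a vertex $v$ is not a hub, take a maximal family of edges through $v$ that are otherwise disjoint. Every edge through $v$ contains one of the fewer than $bK$ other vertices of this family. Finally, two vertices lie together in at most $M^{K-2}$ edges.

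Second, if $(W,j)$ is a hub of $E_{s,t}$, then $n_W(s)\le t$. Indeed, by (∗), the waste that satisfies $\omega(W,j)\le h_{n_W(s)}$ and is missing from $X_t$ forms less than a fraction $1/(8Q)$ of all waste. Thus $\mu_t>(h_{n_W(s)}-1/8)/Q$, and (3) gives $h_{n_W(s)}\le h_t$.

Third, over all $s$ and $t$, at most one vertex is a hub. Let $h$ be the least $h_s$ with $\pi_s>0$. If $v\ne v'$ were both hubs, then $X_T$ would contain the waste with $\omega(v)\le h$ or $\omega(v')\le h$, apart from a fraction $1/(4Q)$ of all waste. Hence
$$Q\mu_T\ge2h-h^2/Q-1/4-o(1)\ge h_T+1/4-o(1),$$
which contradicts (3) for large $M$.

If there is no hub, the schedule earns $O(1/M)$. Otherwise let $(W,j)$ be the hub. It lies in $M^{K-1}$ edges, so $|E_{s,t}|/M^{K-1}$ is at most $1+O(1/M)$ for $t\ge n_W(s)$, and is $O(1/M)$ for $t<n_W(s)$. By (1) and (2), the schedule earns at most
$$\sum_s\pi_s\alpha^{1-s}\alpha^{n_W(s)-1}+O(1/M)\le1+O(1/M).\qquad\square$$

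### 3.3 Single periods and consecutive periods

**Corollary 3.3** *For nonnegative profits, the following hold.*

*(i) With all single-period inequalities, the worst-case gap is exactly $1+(T-1)(1-\alpha)$.*

*(ii) If capacities are restricted to be constant, it is still at least $1+(\lceil T/2\rceil-1)(1-\alpha)$.*

*(iii) With all inequalities on $k\le T$ consecutive periods, the worst-case gap lies between $T/w$ and $1+(T-1)/w$, where $w=k+\alpha/(1-\alpha)$.*

**Proof.** (i) The constraints of (2) are $\sum_{s\le t}\alpha^{t-s}\pi_s\le1$. Adding them with multiplier $1-\alpha$ for $t<T$ and 1 for $t=T$ gives $\sum_s\pi_s\le\rho$. Equality holds for $\pi=(1,1-\alpha,\dots,1-\alpha)$.

(ii) Put a vector of the same form on the periods $s>T/2$, and apply Lemma 3.2 with $h_t=t$.

(iii) The constant vector $\pi_s=1/w$ is feasible. For the upper bound, give multiplier 1 to the last window, and $1/w$ to each of the $T-1$ intervals $[a,a+k-1]\cap[T]$ with $2-k\le a\le T-k$. The constraints of the truncated intervals follow from that of the first window. If $s$ is in the last window, $\pi_s$ receives coefficient at least 1. Otherwise, since $w(1-\alpha)\ge1$, it receives
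$$\frac1w\Big(k+\sum_{a=s+1}^{T-k}\alpha^{a-s}\Big)+\alpha^{T-k+1-s}\ \ge\ \frac1w\Big(k+\sum_{i\ge1}\alpha^i\Big)=1.\qquad\square$$

For the 15 periods and 10% discount rate used in [14], the gap in (i) is $25/11$ and the bound in (ii) is $18/11$. These are worst cases over all precedence graphs, and do not conflict with the small gaps observed there on real mines.

Nonnegativity is essential. In the instance with $h_t=T+t$, add one item of profit $-(1+\varepsilon)$ that all others require. The relaxation is still worth at least $\rho(\mathcal W)-1-\varepsilon$. A schedule that starts in period 1 earns at most zero. One that starts later has $Q\mu_T\le h_T-h_1+1/8<h_1-1/8$, so it has no hub and loses money for large $M$. Thus one negative profit makes the gap infinite whenever $\rho(\mathcal W)>1$.

## 4 Computational Complexity

Section 3 limits a particular kind of method. We now show that, unless P = NP, no polynomial-time algorithm substantially improves the linear dependence on $T$ in Proposition 2.1, even when $\beta$ can be taken arbitrarily close to 1.

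### 4.1 Unit weights and constant capacity

We use two published results.

**Label Cover** [2,16]. For every $\sigma>0$ there is an $R$ for which the following is NP-hard. Given a graph with edge set $E$, and a set of accepted pairs in $[R]^2$ for each edge, distinguish whether some labelling of the vertices by $[R]$ satisfies all edges, or none satisfies more than a fraction $\sigma$.

**Linear degree extractors** [18]. For all $\delta,\eta\in(0,1)$ there are polynomial-time computable maps $\{0,1\}^\nu\times[D]\to\{0,1\}^{\nu'}$, with $D=O(\nu)$ and $\nu'\ge\delta\nu/2$, that have the following property. If the first argument is uniform on a set of at least $2^{\delta\nu}$ strings and the second is uniform, then the output is within total variation distance $\eta$ of uniform.

**Theorem 4.1** *Fix $\alpha$ and $\varepsilon\in(0,1)$. It is NP-hard to approximate MPPCKP within $T^{1-\varepsilon}$, even with unit weights, constant capacity and nonnegative profits encoded in binary. This holds on a family of instances for which PCKP, with the same items and profits and any capacity, has an FPTAS.*

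The reduction arranges many *stages* along the horizon. Each stage tests $D$ edges against a shared collection of labels. Discounting limits both the number of labels that are worth buying and the number of prizes worth collecting in a stage. The use of extractors to amplify the gap follows [18], and the decoding of lists of labels is standard [12].

**Proof.** Fix an integer $\ell>2/\varepsilon$, and put $\delta=1/\ell$. Take a Label Cover instance with $\sigma<1/(16\ell^2)$ and no isolated vertices.

*The tests.* Let $m=2^\nu$ be the least power of two with $m^{\delta/2}\ge|E|$. Apply the extractor with $\eta=1/10$ and reduce its output modulo $|E|$. This gives a sequence of $D=O(\log m)$ edges for each stage $j\in[m]$. A set of at least $|E|/4$ edges has a preimage of density at least $1/8$. Therefore:

(∗∗) If $F\subseteq E$ and $|F|\ge|E|/4$, then at most $m^\delta$ stages have no edge in $F$.

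*The instance.* Let $L$ and $L'$ be the least positive integers with
$$\alpha^L\le m^{-\delta},\qquad\alpha^{L'}\le1/(mR^{2D}).$$
Both are $O(\log m)$. Every period has capacity $c=2m|E|$. Put $\Delta=DR^2L'+1$ and $T=m\Delta+L+1=O(m\log^2m)$.

We describe weighted items. An item of weight $w$ stands for a chain of $w$ unit items, and is included when the whole chain is.

- A *label* $(x,a)$, for each vertex $x$ and each $a\in[R]$, has weight $mL\deg(x)$. A complete labelling weighs $Lc$.
- A *selector*, for each stage, each of its $D$ positions and each pair in $[R]^2$, has weight $L'c$.
- A *milestone* $z_j$ is defined for each stage $j$. For $j>1$ it requires $z_{j-1}$ and all selectors of stage $j-1$. The weight of $z_1$ is $c(\Delta-DL')$, and the other milestones weigh $c$. Thus $z_j$ and everything it requires weigh $c(j\Delta-DL')$.
- A *prize* is defined for each stage $j$ and each choice of an accepted pair for all its $D$ edges. It has weight 1 and profit $\alpha^{1-j\Delta}$. It requires $z_j$, the $D$ corresponding selectors, and the labels in the chosen pairs.

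Only prizes have nonzero profit, and there are at most $mR^{2D}$ of them. The instance has polynomial size. A prize of stage $j$ included in period $t$ earns $\alpha^{t-j\Delta}$.

*Satisfiable instances.* Use the full capacity, and begin with a satisfying labelling. Then, for $j=1,\dots,m$, include $z_j$ with its missing requirements, the $D$ selectors that agree with the labelling, and their prize. When this prize is completed, the total weight is $Lc+cj\Delta+j\le c(j\Delta+L+1)$. Hence
$$OPT\ge m\alpha^{L+1}\ge\alpha^2m^{1-\delta}.$$

*Instances of value at most $\sigma$.* Consider any schedule, and a prize of stage $j$ included in period $t$. Suppose that $X_t$ contains $D+d$ selectors of stage $j$, and labels of total weight $\lambda c$. Then $ct\ge cj\Delta+dL'c+\lambda c$, so the prize earns at most $\alpha^{dL'+\lambda}$.

The prizes with $d\ge1$ earn at most 1 in total, by the choice of $L'$. Each stage has at most one prize with $d=0$, because different prizes need different sets of selectors. Among these, the prizes with $\lambda>\ell L$ earn at most $1/m$ each, and so at most 1 in total.

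All remaining prizes take their labels from one pit, namely the last $X_t$ whose labels weigh at most $\ell Lc$. Let $S_x$ be the set of labels of $x$ in that pit. The weight bound says
$$\sum_{xy\in E}(|S_x|+|S_y|)\le2\ell|E|.$$
So at least half the edges have $|S_x|+|S_y|\le4\ell$, and hence $|S_x||S_y|\le4\ell^2$.

Let $F$ be the set of edges with no accepted pair in $S_x\times S_y$. If $|F|<|E|/4$, choosing a random label from each nonempty $S_x$ would satisfy an expected fraction at least $1/(16\ell^2)>\sigma$ of the edges. Thus $|F|\ge|E|/4$. By (∗∗), there are at most $m^\delta$ remaining prizes, each earning at most 1. Hence
$$OPT\le m^\delta+2.$$
The ratio between the two cases is at least $\alpha^2m^{1-2\delta}/3$, which exceeds $T^{1-\varepsilon}$ for large $m$.

*The single-period problems.* Fix a capacity and an accuracy $\xi\in(0,1)$. Let $j$ be the last stage having a prize that fits together with its requirements. If there is none, the optimum is zero. Put $h=1+\lceil\log_m(1/\xi)\rceil$. Relative to one prize of stage $j$, all prizes of stages up to $j-h$ are together worth at most
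$$mR^{2D}\alpha^{h\Delta}\le m^{1-h}\le\xi,$$
so we may ignore them.

A minimal optimal pit for the other prizes consists of one milestone with its requirements, some selectors of that milestone's stage, some of the at most $2hDR$ relevant labels, and prizes. Enumerate the first three parts, and add the available prizes in decreasing order of profit while capacity remains. There are at most $h\,2^{DR^2+2hDR}=m^{O(h)}$ choices. Since $m^h\le m^2/\xi$, this is an FPTAS. □

### 4.2 Extension to open-pit mines

A *mine* is a box of blocks with integer coordinates, in which $(x,y,z)$ requires $(x',y',z')$ whenever
$$\sqrt{(x-x')^2+(y-y')^2}\le z'-z.$$
Write $K_v$ for the set of blocks required by $v$, including $v$ itself. A *vein mine* is a mine whose ore, meaning its blocks of positive profit, lies on a curve $\{(\Lambda s,\Lambda s^2,0):s>0\}$ with $\Lambda>0$. The other blocks have profit zero, and tonnages are arbitrary positive integers.

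Here we allow carry-over, so that Proposition 2.1 applies and no hardness comes from packing blocks into periods.

**Theorem 4.2** *On vein mines, PCKP has an FPTAS. For every fixed $\alpha$ and $\varepsilon\in(0,1)$, it is NP-hard to approximate MPPCKP with carry-over on vein mines within $T^{1-\varepsilon}$, when the data are encoded in binary and periods of capacity zero are allowed.*

**Proof.** *One period.* Order the ore by $s$. The ore at $s$ requires a block $(x,y,z)$ with $z\ge0$ exactly when
$$(\Lambda s-x)^2+(\Lambda s^2-y)^2-z^2\le0.$$
This quartic has no cubic term, so it has at most three positive roots, counted with multiplicity. Consequently, if an ore block $f$ does not require a given block, then the ore blocks after $f$ that require it are consecutive.

It follows that the pit generated by ore blocks $f=v_1<v_2<\dots<v_r$ weighs
$$q(K_f)+\sum_{i=2}^r q\big(K_{v_i}\setminus(K_f\cup K_{v_{i-1}})\big).$$
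A dynamic program over the first ore block, the last ore block and the total profit therefore finds the least weight for each profit. Discarding ore whose cone does not fit, and rounding profits as in [10], gives an FPTAS.

*Several periods.* It is NP-hard to approximate the independence number $\iota(H)$ of a graph $H$ on $[m]$ within $m^{1-\varepsilon/2}$ [18]. Given $H$, place ore block $g_k$ at $s_k=2(m+1-k)$, for $k\in[m]$. We claim that, for a suitable $\Lambda$, a mine of polynomial size contains:

- for each $j$, a block $z_j$ that is required by $g_k$ exactly when $k\ge j$;
- for each edge $ij$ with $i<j$, a block $u_{ij}$ that is required by $g_k$ exactly when $k=i$ or $k>j$.

For positive odd integers $r_1<r_2<r_3$, write
$$\varphi(s)=(s-r_1)(s-r_2)(s-r_3)(s+r_1+r_2+r_3)=(s-a)^2+(s^2-b)^2-r^2,$$
where $2a$ and $2b$ are integers and $r>0$. At a positive even integer $s$, we have $\varphi(s)\le-1$ if $s<r_1$ or $r_2<s<r_3$, and $\varphi(s)\ge1$ otherwise. If $\Lambda\ge2r+1$ is even, then $\lceil\Lambda r\rceil^2<\Lambda^2(r^2+1)$. So the block $(\Lambda a,\Lambda b,\lceil\Lambda r\rceil)$ is required by $g_k$ exactly when $\varphi(s_k)<0$.

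Use the roots $(s_j+1,\,2m+3,\,2m+5)$ for $z_j$ and $(s_j-1,\,s_i-1,\,s_i+1)$ for $u_{ij}$. One $\Lambda$, polynomial in $m$, serves for all of them. The blocks are distinct because their sets of ore blocks differ. This proves the claim.

Let $n$ be the number of blocks in the mine. Give $z_j$ weight $n^{m+1}$, give $u_{ij}$ weight $n^{m+1-j}$, and give all other blocks weight 1. Let $L=O(\log m)$ be a positive integer with $\alpha^L\le1/m$. Put $T=mL$ and $t_j=(j-1)L+1$, and give $g_j$ profit $\alpha^{1-t_j}$. Capacity arrives only in the periods $t_j$, with
$$U_{t_j}=j\,n^{m+1}+\sum_{u_{ik}:\,k<j}q(u_{ik})+n^{m+1-j}-1.$$
These numbers increase with $j$, and $U_{t_j}<(j+1)n^{m+1}$. Hence $g_j$ cannot be included before period $t_j$.

Suppose that $g_j$ is included before period $t_j+L$. Its cone uses up the first two terms of $U_{t_j}$, so the pit at that time contains no block $u_{ij}$. It therefore contains no $g_i$ with $i<j$ adjacent to $j$. Such indices $j$ thus form an independent set, and each earns at most 1. Every other ore block earns at most $1/m$. So $OPT\le\iota(H)+1$.

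Conversely, given an independent set $I$, complete the cone of $g_j$ in period $t_j$ for each $j\in I$. The pit at that time contains no $z_k$ with $k>j$ and no $u_{ij}$. All blocks lighter than $n^{m+1-j}$ together weigh less than $n^{m+1-j}$, so the schedule is feasible. It earns $|I|$.

Thus $\iota(H)\le OPT\le\iota(H)+1$, and the theorem follows because $T=O(m\log m)$. □

On both families of instances, Algorithm 1 achieves a factor $O(T)$, so the exponent of $T$ is optimal. The tonnages in Theorem 4.2 vary exponentially, and we do not know whether a comparable separation holds for mines in which all blocks weigh the same.
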